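# Reading sufficient dimension from causal graphs via nonlinear trek separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear sufficient dimension reduction is used in causal discovery to replace a large conditioning set by a few functions of it. We determine how many functions are needed. Our setting is a structural equation model that may mix linear and nonlinear terms, Gaussian and non-Gaussian errors, and observed and hidden variables. For the regression of any set of nodes on any other, the number is the size of a minimum trek separator between the predictors and a *nonlinear closure* of the responses. The upper bound holds for every model and comes with an explicit predictor. The matching lower bound holds for generic models. The formula extends trek separation from covariance matrices to conditional distributions. It shows that pairwise reduction can remove nothing even when every mechanism has a single index. It also shows that, in generic fully nonlinear models, conditioning on a variable that can be compressed is the same as intervening on it. Finally, with no genericity assumption, we prove that on large sparse connected graphs without leaves, the analytic distributions with two-dimensional reductions for all pairs and all conditioning sets are exactly the Gaussian copula distributions.

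**Keywords:** causality; directed graphs; hidden variables; sufficient dimension reduction; trek separation

## 1. Introduction

Methods for learning a causal graph repeatedly ask how some variables depend on others. The graph answers the qualitative form of this question, since d-separation tells us which conditioning variables can be dropped (Spirtes et al., 2000; Pearl, 2009). Statistical accuracy depends on a quantitative form: how many numbers must be kept about the variables that remain? We show that this question also has a graphical answer.

Let $X=(X^1,\ldots,X^p)$ be generated along a directed acyclic graph (DAG) $\mathsf G$, and let $A$ and $S$ be disjoint sets of nodes. Nonlinear sufficient dimension reduction (SDR; Lee et al., 2013) looks for a smooth map $U$ with values in $\mathbb R^d$ such that

$$X^A\perp\!\!\!\perp X^S\mid U(X^S).\tag{1}$$

Write $d(A\mid S)$ for the smallest such $d$. Li and Kim (2024) based an estimator of undirected graphs on (1), with $A=\{i,j\}$ and $S$ the set of all other nodes. Solea, Li and Kim (2025) carried the idea to the PC algorithm, which needs (1) for many sets $S$. These methods avoid high-dimensional conditioning when $d(\{i,j\}\mid S)$ is small. Solea et al. note the lack of a procedure for choosing this dimension. They work with the values 1 and 2, motivated by the regression model $Y=f(X)+\varepsilon$.

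That motivation covers the regression of a node on its parents. Other regressions involve Bayes' rule and integration over the omitted variables, and their dimension is far less clear. In a linear Gaussian model it is the rank of $\operatorname{cov}(X^A,X^S)$, which is given by the trek separation theorem of Sullivant et al. (2010). To our knowledge, no general formula has been available once a term is nonlinear or an error is non-Gaussian.

### 1.1 Our results and contributions

Our main result, Theorem 4, is such a formula. Enlarge $A$ by the arguments and the error of every nonlinearity that remains connected to $A$ after conditioning on $S$. Generically, $d(A\mid S)$ is the size of a minimum trek separator between the enlarged set and $S$. This holds for every DAG and all $A$ and $S$, with any number of hidden variables. We also construct a predictor that attains the minimum.

Two consequences concern causal learning. When every edge is nonlinear, the dimension is given by a bipartite matching (Corollary 5), and it can equal $|S|$ on the only set that separates two nodes. When each mechanism is nonlinear in all its parents jointly, a single-index regression with at least two active predictors is generically an interventional distribution (Corollary 6).

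One might hope that a useful class of non-generic models still has small dimensions for all conditioning sets. Theorem 7 settles this for dimension two on large sparse graphs. Apart from the leaves of the graph, the class is the Gaussian copula model.

### 1.2 Related work

The closest result is the trek separation theorem, which is the linear Gaussian case of Theorem 4 and an ingredient of its proof. Spirtes (2013) showed that its covariance rank constraints survive some nonlinearity. Robeva and Seby (2021) extended it to higher cumulants of linear models. These results concern moments, whereas (1) concerns the whole conditional distribution. Prashant et al. (2025) use Jacobian ranks of conditional means in nonlinear hierarchical models, assuming that the posterior of a separating set has a summary of the same dimension. Theorem 4 determines when such summaries exist.

Generic completeness of d-separation is due to Spirtes et al. (2000) and Meek (1995) for parametric models, and to Boeken et al. (2024) for nonparametric ones. Recent work on nonlinear SDR sharpens convergence rates (Choi et al., 2026) and treats functional graphs (Kim and Li, 2026). The idea that a restricted form of regression carries information about confounding is known for additive noise (Janzing et al., 2009; Maeda and Shimizu, 2021). See Ni (2026) for a review of causal discovery beyond conditional independence.

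Bounding the dimension of a sufficient statistic by the rank of a Jacobian of log-likelihood ratios is the classical Darmois–Koopman–Pitman method; see Barankin and Maitra (1963), and Ferrante and Runggaldier (1990) for filtering. The proof of Theorem 7 uses this method to reach the auto-models of Besag (1974). The Gaussian conclusion then comes from integrating out one node at a time.

### 1.3 Organization of the paper

Section 2 fixes notation. Section 3 states the separation theorem, and Section 4 develops its consequences. Section 5 treats dimension two without genericity. Section 6 discusses the scope of the results. Proofs are in the Appendix.

## 2. Preliminaries and notation

Let $\mathsf V=\{1,\ldots,p\}$ be the node set of $\mathsf G$. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$. Every node counts as its own ancestor. The *moral graph* of a DAG joins two nodes when they lie in a common set $\mathrm{fa}(v)$.

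A *trek* from a set $Y$ to a set $S$ is an ordered pair of directed paths with a common starting node. The left path ends in $Y$, the right path ends in $S$, and either may have length zero. A pair of node sets $(L,R)$ *t-separates* $Y$ from $S$ if every such trek meets $L$ on its left path or $R$ on its right path. Let $\operatorname{tsep}(Y,S)$ be the minimum of $|L|+|R|$ over these pairs. It can be computed by a maximum flow algorithm.

**Theorem 1 (Sullivant et al., 2010)** *In a linear structural equation model on a DAG with independent Gaussian errors, $\operatorname{rank}\operatorname{cov}(X^Y,X^S)\le\operatorname{tsep}(Y,S)$ for all node sets $Y$ and $S$, not necessarily disjoint. Equality holds outside a proper algebraic set of edge coefficients and error variances.*

**Definition 2** *A sufficient predictor for $A$ given $S$ is a continuously differentiable map $U$ satisfying (1). The sufficient dimension $d(A\mid S)$ is the smallest number of components of a sufficient predictor.*

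Some regularity is necessary, because one measurable function can encode all of $X^S$. The predictors of Solea et al. (2025), with their Gaussian kernel, are smooth. Hence $d(\{i,j\}\mid S)$ is a lower bound for their $d_S^{ij}$. We write $\operatorname{row}(dU)$ for the row space of the Jacobian of $U$, and $\mathbf e_v$ for a coordinate vector.

## 3. Sufficient dimension in a causal model

### 3.1 Structural equations

For each node $v$, fix a possibly empty collection $\mathcal C_v$ of nonempty subsets of $\mathrm{pa}(v)$. Also fix a set $\mathcal N\subseteq\mathsf V$ and, for $v\in\mathcal N$, a set $D_v\subseteq\mathrm{pa}(v)$. The model is

$$X^v=\sum_{u\in\mathrm{pa}(v)}b_{vu}X^u+\sum_{C\in\mathcal C_v}f_{vC}(X^C)+\varepsilon^v.\tag{2}$$

Let $\phi_v$ be the $N(0,\sigma_v^2)$ density, with $\sigma_v^2>0$. Given the variables preceding $v$ in a causal order, $\varepsilon^v$ has density $\phi_v(e)$ if $v\notin\mathcal N$. If $v\in\mathcal N$, its density is proportional to $\phi_v(e)\exp\{g_v(e,x^{D_v})\}$.

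Different choices give linear models with Gaussian or non-Gaussian errors, causal additive models (Bühlmann et al., 2014), partially linear models (Rothenhäusler et al., 2018), and additive noise models (Peters et al., 2014). Taking $D_v=\mathrm{pa}(v)$ lets the whole shape of the distribution depend on the parents. Any node outside $A\cup S$ may be hidden. Coordinatewise diffeomorphisms do not change $d(A\mid S)$, so post-nonlinear versions are covered too.

To speak of generic functions we need a function space.

**Assumption 1** *Each $f_{vC}$ and $g_v$ belongs to the reproducing kernel Hilbert space (RKHS) of the kernel $\exp(-\gamma\|x-x'\|^2)$ on its Euclidean domain, for a fixed $\gamma>0$.*

Let $\theta=(f,g)$ collect these functions, and let $\Theta$ be the direct sum of their spaces. A subset of $\Theta$ is *negligible* if it is closed, nowhere dense, and null under every Gaussian measure with full support.

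### 3.2 The nonlinear closure

Let $\mathsf G^+$ be $\mathsf G$ with a new node $\varepsilon^v$ and an edge $\varepsilon^v\to v$ for every $v$. Given disjoint $A$ and $S$, define three sets:

- $W$ is the set of ancestors of $A\cup S$.
- $K$ consists of $A$ and all nodes joined to $A$, in the moral graph of the subgraph on $W$, by a path avoiding $S$.
- $F=\{v\in W:\mathrm{fa}(v)\cap K\ne\emptyset\}$.

Thus $K$ contains the relevant variables that remain coupled to $X^A$ after conditioning, and $F$ indexes the equations in which they appear.

**Definition 3** *The nonlinear closure $\operatorname{cl}(A\mid S)$ is the union of the following sets of nodes of $\mathsf G^+$:*

1. *the set $A$;*
2. *the sets $C\cup\{\varepsilon^v\}$, for $v\in F$ and $C\in\mathcal C_v$ with $C\cap K\ne\emptyset$;*
3. *the sets $D_v\cup\{\varepsilon^v\}$, for $v\in F\cap\mathcal N$.*

*The cut number is $c(A\mid S)=\operatorname{tsep}(\operatorname{cl}(A\mid S),S)$, computed in $\mathsf G^+$.*

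A term $f_{vC}$ with $C\subseteq S$ adds nothing to the closure. After conditioning it is only a known shift.

### 3.3 The separation theorem

**Theorem 4** *Consider model (2) under Assumption 1.*

*(a) For all parameter values and all disjoint $A$ and $S$, there is a sufficient predictor $U^*$ with at most $c(A\mid S)$ components. Each component is a linear combination of the coordinates of $x^S$ and the terms $f_{vC}(x^C)$ with $C\subseteq S$.*

*(b) For every $(b,\sigma^2)$ outside a proper algebraic set, there is a negligible subset of $\Theta$ outside which*

$$d(A\mid S)=c(A\mid S)\qquad\text{for all disjoint }A,S\subseteq\mathsf V.$$

*For these parameters, every sufficient predictor $U$ satisfies $\operatorname{row}(dU^*)\subseteq\operatorname{row}(dU)$ on a dense open set.*

We call the parameters in (b) *generic*. The last assertion says that $U^*$ is locally a function of any other sufficient predictor. The proof of (a) uses only that the $f_{vC}$ are continuously differentiable and that the error densities exist.

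## 4. Consequences

### 4.1 Two examples

Both examples have Gaussian errors and generic parameters.

*A hidden common cause.* Let $h$ be the only parent of $a,s_1,\ldots,s_m$, and let exactly the edges into $s_1,\ldots,s_k$ be nonlinear. For $k\ge1$ the closure is $\{a,h,\varepsilon^{s_1},\ldots,\varepsilon^{s_k}\}$, and

$$d(a\mid s_1,\ldots,s_m)=\min(k+1,m).$$

Indeed, $(\{h\},\{s_1,\ldots,s_k\})$ and $(\emptyset,S)$ are separators. The treks $\varepsilon^{s_l}\to s_l$ for $l\le k$, together with $a\leftarrow h\to s_{k+1}$ if $k<m$, are disjoint. A single hidden separating variable therefore does not guarantee any reduction.

*A state space model.* Let $h_1\to\cdots\to h_n$, with linear measurements $h_t\to s_t$. Suppose that $k$ nonlinear transitions divide the chain into linear segments with $n_0,\ldots,n_k$ nodes. Then

$$d(h_n\mid s_1,\ldots,s_n)=1+\sum_{l=1}^k\min(2,n_l).$$

The closure consists of the last node of every segment and the error of the first node of segments $1,\ldots,k$. For a separator, let $R$ contain these first nodes. Let $L$ contain the last nodes of segment 0 and of all segments with at least two nodes. The measurement edges at the nodes of $L\cup R$ supply equally many disjoint treks. The case $k=0$ is the Kalman filter, and each well-separated nonlinear transition costs exactly two further dimensions.

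### 4.2 The dimension needed by the PC algorithm

**Corollary 5** *Suppose every parent of every node $v$ belongs to some $C\in\mathcal C_v$. Put $Z_S=\operatorname{cl}(A\mid S)\cap S$. Form the bipartite graph that joins $s\in S\setminus Z_S$ to $v\in F$ when $s\in\mathrm{fa}(v)$, and let $\nu$ be its maximum matching size. Then, generically, $d(A\mid S)=|Z_S|+\nu$.*

In a causal additive model $Z_S$ is empty, so the dimension is $\nu$. If the graph consists of common causes $i\leftarrow s_l\to j$ for $l=1,\ldots,m$, then $d(\{i,j\}\mid s_1,\ldots,s_m)=\min(2,m)$. Here pairwise reduction works as intended.

If the graph instead consists of mediators $i\to s_l\to j$, each $s_l$ is matched to its own equation and the dimension is $m$. The only set that separates $i$ from $j$ then admits no pairwise reduction, although each node depends on its parents through one index.

### 4.3 Compression and intervention

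Say that a sufficient predictor $U$ *compresses* $s\in S$ if $\mathbf e_s\notin\operatorname{row}(dU)$ throughout some nonempty open set. On part of that set, $x^s$ can then be varied while $U$ is held fixed.

**Corollary 6** *Suppose $\mathrm{pa}(v)\in\mathcal C_v$ for every node with a parent, and the parameters are generic. If a sufficient predictor for $A$ given $S$ compresses every member of $R\subseteq S$, then*

$$P(X^A\in\cdot\mid X^S=x^S)=P\{X^A\in\cdot\mid \mathrm{do}(X^R=x^R),\,X^{S\setminus R}=x^{S\setminus R}\}.$$

*In particular, if $d(A\mid S)=1$ and the conditional distribution is not a function of a single coordinate of $x^S$, then it equals the distribution under $\mathrm{do}(X^S=x^S)$.*

Compression is a property of the observed distribution of $(X^A,X^S)$. Applying the corollary requires no knowledge of the graph or of the number of hidden variables. Nonlinearity is essential, since a confounded linear Gaussian regression with one response also has a single index.

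## 5. Dimension two without genericity

We now drop model (2) and make only a smoothness assumption.

**Assumption 2** *The density of $X$ and all its marginal densities are positive and real analytic on products of open intervals.*

Let $\mathsf H$ be the conditional independence graph, in which $i\sim j$ when $X^i$ and $X^j$ are dependent given all other variables. A *leaf* is a node with one neighbor. The vector $X$ has a *Gaussian copula*, or is nonparanormal, if increasing transformations of its coordinates are jointly Gaussian (Liu et al., 2009).

**Theorem 7** *Suppose Assumption 2 holds, $\mathsf H$ is connected, and every node has another node at distance at least four. Suppose that $d(\{i,j\}\mid S)\le2$ for all $i\ne j$ and all $S\subseteq\mathsf V\setminus\{i,j\}$ with $|S|\ge p-3$. Then there are increasing analytic transformations of the non-leaf variables that are jointly Gaussian given the leaves.*

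*Consequently, if such a graph has no leaves, then $d(\{i,j\}\mid S)\le2$ for all $i,j,S$ if and only if $X$ has a Gaussian copula.*

The distance condition holds whenever $p>\Delta^3+1$, where $\Delta$ is the maximum degree. On these graphs without leaves, the model with two-dimensional reductions is exactly the model of the rank-based PC algorithm of Harris and Drton (2013).

The number two is sharp. The proof shows that the bound one is impossible. The bound three holds, by Theorem 4(a), for a linear model whose only non-Gaussian error belongs to a root. That model has no Gaussian copula: the mixed derivatives of its log density are constant, so any Gaussianizing transformations would have to be affine.

## 6. Discussion

The results leave the consistency theory of Solea et al. (2025) intact and identify when its dimension can be small. They also suggest reducing one endpoint at a time. If the error of $j$ is independent of its parents and $i$ is neither a parent nor a descendant of $j$, then one function of $X^{\mathrm{pa}(j)}$ separates $X^j$ from $(X^i,X^{\mathrm{pa}(j)})$. This holds even when the pair admits no reduction.

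Theorem 4 concerns exact sufficiency at the population level. Some of the dimensions it counts may carry little information, and we give no sample size for detecting them. Special models, such as those that use the same function on several edges, may fall below the cut number. Quantifying approximate sufficiency, and extending Theorem 7 to dense graphs, remain open.

## Appendix

Densities are denoted by $\pi$. For fixed $A$ and $S$, write

$$Z=\operatorname{cl}(A\mid S),\quad c=c(A\mid S),\quad Z_K=Z\cap K,\quad Z_S=Z\cap S,\quad Z_F=\{v:\varepsilon^v\in Z\}.$$

We identify a node of $\mathsf G^+$ with its random variable. The nodes in $K$ and the nodes $\varepsilon^v$ with $v\in F$ are called *live*. The subscript 0 refers to the linear Gaussian model $\theta=0$.

### Basics on sufficient predictors and Gaussian models

A *contrast* is a finite linear combination of point evaluations in $x^A$ whose coefficients sum to zero.

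**Lemma 8** *Let $\pi(x^A,x^S)$ be positive and continuously differentiable on a product of open intervals, and let $\ell=\log\pi$. For contrasts $\lambda_1,\ldots,\lambda_m$, put $\Psi(x^S)=(\lambda_l\ell(\cdot,x^S))_{l\le m}$. Every sufficient predictor $U$ satisfies $\operatorname{row}(d\Psi)\subseteq\operatorname{row}(dU)$ on a dense open set. Hence $\operatorname{rank}d\Psi\le d(A\mid S)$ everywhere.*

**Proof** The rank of $dU$ is locally constant on a dense open set. Near a point of this set, the constant rank theorem gives coordinates $(y,z)$ in which $U$ depends only on $y$ and $\operatorname{row}(dU)=\operatorname{row}(dy)$.

By (1) and Fubini's theorem, the conditional laws at $(y,z)$ and $(y,z')$ agree for almost every $(y,z,z')$. The two sections of $\pi$ are then proportional, so $\Psi(y,z)=\Psi(y,z')$. By continuity, $\Psi$ depends only on $y$. The rank bound extends from a dense set to all points by continuity of minors. ∎

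**Lemma 9** *For all $(b,\sigma^2)$, the linear map $\xi\mapsto\mathbb E_0(Z\mid X^S=\xi)$ has rank at most $c$. Outside a proper algebraic set its rank is $c$, and $\operatorname{cov}_0(z,X^A\mid X^S)\ne0$ for every live $z$.*

**Proof** The map has the same rank as $\operatorname{cov}_0(Z,X^S)$. In a linear Gaussian model on $\mathsf G^+$, let $\zeta^v$ be the variable at the added parent of $v$. The total error of $v$ is $\varepsilon^v=k_v\zeta^v+\eta^v$, where $\eta^v$ is its own noise. Every $(b,\sigma^2)$ arises in this way with all $k_v\ne0$. In that case $\operatorname{cov}(\zeta^v,X)$ is a nonzero multiple of $\operatorname{cov}(\varepsilon^v,X)$. Replacing $\zeta^v$ by $\varepsilon^v$ therefore changes neither the rank nor the vanishing of the partial covariances. Theorem 1 gives the upper bound and a parameter value that attains it.

By the moralization criterion (Lauritzen et al., 1990), $S$ d-separates two sets exactly when it separates them in the moral graph of the ancestors of the three sets. So every live node outside $A$ is d-connected to $A$ given $S$ in $\mathsf G^+$. Its partial covariance with $X^A$ is therefore nonzero for almost all Gaussian parameters (Spirtes et al., 2000, Theorem 3.2). For $z\in A$ the claim is immediate.

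The relevant minors and partial covariances are thus nonzero rational functions of $(b,\sigma^2)$, which proves the lemma. ∎

**Lemma 10** *Fix $(b,\sigma^2)$, put $O=A\cup S$, and let $\ell_\theta$ be the log density of $X^O$.*

*(a) The function $\ell_\theta(x^O)$ is jointly analytic in $x^O$ and $\theta$ when $\theta$ ranges over a finite-dimensional affine subspace. Its derivatives in $x^O$ are continuous in $\theta\in\Theta$.*

*(b) If $\Phi:\Theta\to\mathbb R$ is continuous, analytic on every finite-dimensional affine subspace, and not identically zero, then its zero set is negligible.*

**Proof** (a) A member $f$ of the Gaussian RKHS extends to an entire function with $|f(x+iy)|\le\|f\|e^{2\gamma\|y\|^2}$ (Steinwart et al., 2006). By Cauchy's estimates, its gradient is also bounded on strips.

Give $x^O$ and the coordinates of $\theta$ small imaginary parts. Uniformly in the hidden coordinates, all values of $f_{vC}$ and $g_v$ in the joint density stay bounded and have small imaginary parts. The normalizing constants of the errors therefore have real parts bounded away from zero. So the joint density is holomorphic and is bounded by a constant times

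$$\exp\Big\{-\sum_v\big((I-b)\operatorname{Re}x\big)_v^2\big/(4\sigma_v^2)\Big\}.$$

Its integral over the hidden coordinates is holomorphic, and is positive at real points. The bounds are uniform on bounded sets of $\theta$. Dominated convergence and Cauchy's formula give the continuity.

(b) The zero set is closed. If it contained a ball, analyticity along lines would give $\Phi\equiv0$.

A Gaussian element with full support has the law of $\theta_0+\sum_n\zeta_n\theta_n$, where the $\zeta_n$ are independent standard normal variables and the $\theta_n$ have dense span (Bogachev, 1998, Chapter 3). Condition on $\zeta_{n+1},\zeta_{n+2},\ldots$. An analytic function of $\zeta_1,\ldots,\zeta_n$ vanishes either identically or on a null set. Hence, almost surely on $\{\Phi(\theta)=0\}$, the function $\Phi$ vanishes on $\theta+\operatorname{span}(\theta_1,\ldots,\theta_n)$ for every $n$. By continuity this would force $\Phi\equiv0$, so the event is null. ∎

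### Proof of Theorem 4(a)

*Step 1: a first sufficient statistic.* The vector $X^W$ follows model (2) on $W$. Each set $\mathrm{fa}(v)$ is complete in the moral graph, so $\mathrm{fa}(v)\subseteq K\cup S$ for $v\in F$. The factors indexed by $W\setminus F$ do not involve $x^K$. Therefore

$$\pi(x^K\mid x^S)\propto\prod_{v\in F}\pi(x^v\mid x^{\mathrm{pa}(v)}).\tag{3}$$

Put $B=(I-b)_{F,K}$ and $\Lambda=\operatorname{diag}(\sigma_v^{-2}:v\in F)$. Define $T(x^S)\in\mathbb R^F$ and $y\in\mathbb R^F$ by

$$T_v(x^S)=\{(I-b)_{F,S}\,x^S\}_v-\sum_{C\in\mathcal C_v,\;C\subseteq S}f_{vC}(x^C),\qquad y=Bx^K+T(x^S).$$

The error of equation $v\in F$ is $y_v$ minus the terms $f_{vC}(x^C)$ with $C\cap K\neq\emptyset$. If $v\notin Z_F$, its factor in (3) is exactly $\phi_v(y_v)$. If $v\in Z_F$, its factor depends only on $y_v$ and on variables in $Z$. Thus (3) is proportional to

$$\exp(-y^\top\Lambda y/2)\,\Gamma(x^{Z_K},y_{Z_F},x^{Z_S})$$

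for a fixed positive function $\Gamma$.

The matrix $B$ has full column rank, because $K\subseteq F$ and $(I-b)_{K,K}$ is unit triangular. Define the linear maps

$$m(T)=-(B^\top\Lambda B)^{-1}B^\top\Lambda T,\qquad\mu(T)=Bm(T)+T,\qquad MT=\big(m(T)_{Z_K},\,\mu(T)_{Z_F}\big).$$

Let $\zeta\sim N(0,(B^\top\Lambda B)^{-1})$. Completing the square shows that, for bounded $h$,

$$\mathbb E\{h(X^A)\mid x^S\}=\frac{\mathbb E\big[h((m+\zeta)_A)\,\Gamma((m+\zeta)_{Z_K},(\mu+B\zeta)_{Z_F},x^{Z_S})\big]}{\mathbb E\big[\Gamma((m+\zeta)_{Z_K},(\mu+B\zeta)_{Z_F},x^{Z_S})\big]},$$

where $m$ and $\mu$ are evaluated at $T(x^S)$. Since $A\subseteq Z_K$, the statistic $(x^{Z_S},MT(x^S))$ is sufficient.

*Step 2: a rank bound.* Put $S'=S\setminus Z_S$. Call $J\in\mathbb R^{F\times S}$ *admissible* if $J_{vs}=0$ whenever $s\notin\mathrm{fa}(v)$. Suppose first that also $J_{ss}=1$ for $s\in S\cap F$. Then $J=(I-b')_{F,S}$, where $b'$ differs from $b$ only on edges leaving $S$.

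The linear Gaussian model with parameters $(b',\sigma^2)$ has the same $B$, $\Lambda$ and $M$. In that model the conditional mean of $Z$ given $X^S=\xi$ is $(\xi^{Z_S},MJ\xi)$. Lemma 9 gives

$$|Z_S|+\operatorname{rank}(MJ_{F,S'})\le c.\tag{4}$$

Rescaling columns and taking limits extends (4) to every admissible $J$.

*Step 3: a predictor with at most $c$ components.* We use the following theorem (Rado, 1942; Perfect, 1969). For finite sets of vectors $(Y_s)_{s\in S'}$, the largest number of linearly independent vectors that can be chosen, at most one from each set, is

$$\min_{I\subseteq S'}\Big\{|S'\setminus I|+\dim\operatorname{span}\bigcup_{s\in I}Y_s\Big\}.$$

Take $Y_s=\{M\mathbf e_v:v\in F,\ s\in\mathrm{fa}(v)\}$. Any such choice occurs among the columns of $MJ_{F,S'}$ for an admissible $J$. By (4), there is $I\subseteq S'$ such that

$$|S\setminus I|+\dim\operatorname{span}\{M\mathbf e_v:v\in F_I\}\le c,\qquad F_I=\{v\in F:\mathrm{fa}(v)\cap I\ne\emptyset\}.$$

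Define

$$U^*(x^S)=\Big(x^{S\setminus I},\ \sum_{v\in F_I}T_v(x^S)\,M\mathbf e_v\Big),$$

with the second entry expressed in a basis of the span above. This map has at most $c$ components, of the stated form. We have $Z_S\subseteq S\setminus I$, and $T_v$ depends only on $x^{S\setminus I}$ when $v\notin F_I$. Hence $(x^{Z_S},MT)$ is a continuously differentiable function of $U^*$, and $U^*$ is sufficient. ∎

### Proof of Theorem 4(b)

There are finitely many pairs $(A,S)$, so it suffices to treat one. We may assume $c\ge1$. Fix $(b,\sigma^2)$ outside the algebraic set of Lemma 9. We show that a small perturbation of the linear Gaussian model reveals the conditional mean of every node of $Z$, and then use analyticity.

*Step 1: the first-order perturbation.* Differentiating the density of $X^W$ along $t\theta$ at $t=0$ gives

$$\dot\ell_\theta(x^O):=\partial_t\ell_{t\theta}(x^O)\big|_{t=0}=\mathbb E_0\Big[\sum_{v\in W}\sum_{C\in\mathcal C_v}\sigma_v^{-2}\varepsilon^vf_{vC}(X^C)+\sum_{v\in W\cap\mathcal N}\{g_v(\varepsilon^v,X^{D_v})-\bar g_v(X^{D_v})\}\ \Big|\ x^O\Big],\tag{5}$$

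where $\bar g_v(x)=\int g_v(e,x)\phi_v(e)\,de$. We also use the right side to define $\dot\ell_\theta$ for finite sums of exponentials, which lie outside $\Theta$.

By Lemma 9 we can choose $a\in\mathbb R^A$ so that, in the linear expression

$$\mathbb E_0(z\mid X^A=\tau a,\ X^S=\xi)=\tau\alpha_z+\beta_z(\xi),\qquad\tau\in\mathbb R,$$

we have $\alpha_z\ne0$ for every live $z$. For a set $C$ of nodes, $\alpha_C$ and $\beta_C$ denote the corresponding vectors. Let $\partial_\xi$ be the derivative with respect to $x^S$ in direction $\xi$, evaluated at $x^S=0$.

*Step 2: exponential test functions.* Consider a term of the second kind in Definition 3, and take $f_{vC}(x)=\exp(\omega^\top x)$. For jointly Gaussian $Y$ and $Y'$,

$$\mathbb E(Ye^{Y'})=\{\mathbb EY+\operatorname{cov}(Y,Y')\}\exp\{\mathbb EY'+\operatorname{var}(Y')/2\}.$$

Conditional covariances under $P_0$ do not depend on $x^O$. So this term contributes to $\partial_\xi\dot\ell_\theta$, at $x^A=\tau a$, the amount

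$$\kappa\big\{\beta_{\varepsilon^v}(\xi)+(\tau\alpha_{\varepsilon^v}+\kappa')\,\omega^\top\beta_C(\xi)\big\}\exp(\tau\,\omega^\top\alpha_C),\tag{6}$$

with constants $\kappa>0$ and $\kappa'$. Here $\alpha_{\varepsilon^v}\ne0$ because $v\in F$, and $\alpha_C\neq0$ because $C$ meets $K$.

For a term of the third kind, put $D=\{\varepsilon^v\}\cup D_v$ and take $g_v(e,x)=\exp(\omega_0e+\tilde\omega^\top x)$. With $\omega=(\omega_0,\tilde\omega)$, its contribution is

$$\kappa\,\omega^\top\beta_D(\xi)\exp(\tau\,\omega^\top\alpha_D)-\kappa''\,\tilde\omega^\top\beta_{D_v}(\xi)\exp(\tau\,\tilde\omega^\top\alpha_{D_v}),\tag{7}$$

again with $\kappa>0$. Call $\omega^\top\alpha_C$ and $\omega^\top\alpha_D$ *main* exponents, and $\tilde\omega^\top\alpha_{D_v}$ an *auxiliary* exponent.

Define $\theta^*$ as follows. Each function that contributes to Definition 3 is a sum of exponentials whose vectors $\omega$ form a basis of its domain. All other functions are zero. Choose the vectors so that the main exponents are nonzero, pairwise distinct, and different from every auxiliary exponent. Each requirement excludes only a proper algebraic set of choices. In particular, the two exponents in (7) differ by $\omega_0\alpha_{\varepsilon^v}$, and $\alpha_{\varepsilon^v}\ne0$.

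Suppose that $\partial_\xi\dot\ell_{\theta^*}$ is an affine function of $x^A$. Exponentials with distinct exponents are linearly independent over polynomials, so the coefficient of each main exponential vanishes. In (6), the coefficient of $\tau$ gives $\omega^\top\beta_C(\xi)=0$, and the constant term then gives $\beta_{\varepsilon^v}(\xi)=0$. In (7) we get $\omega^\top\beta_D(\xi)=0$. The vectors $\omega$ form bases, and $\beta_A\equiv0$. Therefore

$$\beta_z(\xi)=0\qquad\text{for every }z\in Z.\tag{8}$$

The unperturbed model satisfies

$$\partial_\xi\ell_0(x^A)=(x^A)^\top\operatorname{var}_0(X^A\mid X^S)^{-1}\,\mathbb E_0(X^A\mid X^S=\xi).\tag{9}$$

If this is constant in $x^A$, then $\mathbb E_0(X^A\mid X^S=\xi)=0$. The tower property and linearity then give $\mathbb E_0(z\mid X^S=\xi)=\beta_z(\xi)$. Together with (8), this proves

$$\partial_\xi\ell_0\text{ is constant and }\partial_\xi\dot\ell_{\theta^*}\text{ is affine}\quad\Longrightarrow\quad\mathbb E_0(Z\mid X^S=\xi)=0.\tag{10}$$

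*Step 3: a nonzero minor.* Consider two families of linear forms in $\xi$:

- the forms $\lambda\,\partial_\xi\ell_0$, where $\lambda$ is any contrast;
- the forms $\lambda\,\partial_\xi\dot\ell_{\theta^*}$, where $\lambda$ is a contrast that annihilates all affine functions.

Their common kernel is the set described on the left of (10). By Lemma 9 it has codimension at least $c$. We can thus select $c$ linearly independent forms. Let $\lambda_1,\ldots,\lambda_c$ be their contrasts, and suppose that $q$ of the forms belong to the second family. Choose $\xi_1,\ldots,\xi_c$ on which the forms give a nonsingular matrix.

Multiply each exponential in $\theta^*$ by $\exp(-\delta\|\cdot\|^2)$, and call the result $\theta_\delta$. For $0<\delta\le\gamma$, each summand is a multiple of a translated Gaussian at least as wide as the kernel, so $\theta_\delta\in\Theta$. The summands and their gradients converge pointwise as $\delta\to0$, with a common exponential bound. The conditional law in (5) is a fixed Gaussian law shifted linearly by $x^O$. Dominated convergence therefore gives $\partial_\xi\dot\ell_{\theta_\delta}\to\partial_\xi\dot\ell_{\theta^*}$ pointwise. Fix $\delta$ small enough that the matrix stays nonsingular, with determinant $\Phi_0\neq0$.

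Now define

$$\Phi(\theta)=\det\big(\lambda_l\,\partial_{\xi_k}\ell_\theta\big)_{l,k\le c}.$$

By (9), the $q$ contrasts from the second family annihilate $\partial_\xi\ell_0$. Extracting a factor $t$ from each of their rows gives

$$\Phi(t\theta_\delta)=t^q\{\Phi_0+O(t)\}.$$

Thus $\Phi\not\equiv0$, and its zero set is negligible by Lemma 10.

*Step 4: conclusion.* Suppose $\Phi(\theta)\ne0$, and put $\Psi=(\lambda_l\ell_\theta)_{l\le c}$. Its Jacobian has rank $c$ at $x^S=0$. Lemma 8 gives $d(A\mid S)\ge c$, and part (a) gives equality.

By analyticity, $d\Psi$ has rank $c$ on a dense open set. Since $U^*$ has at most $c$ components, Lemma 8 gives $\operatorname{row}(dU^*)=\operatorname{row}(d\Psi)$ on a dense open set. Applying Lemma 8 to any other sufficient predictor proves the last assertion. ∎

### Proof of Corollary 5

Every node of $K\setminus A$ has a child in $W$, so it belongs to a term of the second kind in Definition 3. Hence $Z_K=K$. Every $v\in F\setminus K$ has a parent in $K$, so $F\setminus K\subseteq Z_F$.

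We claim that $M$ is injective. If $MT=0$, then $m(T)=0$, so $\mu(T)=T$ and $T_{F\setminus K}=0$. The equation $m(T)=0$ now reads $(I-b)_{K,K}^\top\Lambda_{K,K}T_K=0$, which gives $T_K=0$.

By Lemma 9 and Step 2 of the proof of Theorem 4(a), it follows that

$$c=|Z_S|+\max_b\operatorname{rank}(I-b)_{F,S\setminus Z_S}.$$

Rescaling columns shows that this maximum is the largest rank of a matrix with the admissible pattern of zeros. A nonzero minor contains a matching in its determinant expansion. Conversely, the indicator matrix of a matching has rank equal to its size. The maximum is therefore $\nu$, and Theorem 4(b) applies. ∎

### Proof of Corollary 6

Let $s\in S\cap F$. Then $s$ has a parent in $K$. Since $\mathrm{pa}(s)\in\mathcal C_s$, we have $\mathrm{pa}(s)\cap S\subseteq Z_S$. So $x^s$ equals $T_s$ plus a smooth function of $x^{Z_S}$.

The matrix $M$ is injective by the preceding proof. Hence $x^s$ is a continuously differentiable function of $U^*$, and $\mathbf e_s\in\operatorname{row}(dU^*)$ everywhere. By Theorem 4(b), no sufficient predictor compresses $s$. Thus $R\cap F=\emptyset$.

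Intervening on $X^R$ deletes the factors indexed by $R$ from the joint density. None of them appears in (3), so the conditional law of $X^K$ is unchanged. This proves the first assertion.

Now let $U$ be scalar. If it does not compress $s$, its other partial derivatives vanish on a dense set, and hence everywhere. The conditional distribution is then a function of $x^s$ alone. When this is excluded for every $s$, we may take $R=S$. ∎

### Proof of Theorem 7

Let $r(A\mid S)$ be the maximum over $x^S$ of the dimension, modulo constants, of the span of the functions $x^A\mapsto\partial_s\log\pi(x^A,x^S)$, $s\in S$. Lemma 8 gives $r\le d$. Let $\ell$ be the log density of $X$, and $\ell^{(k)}$ the log density with $X^k$ integrated out. Subscripts on these functions, and on the polynomial $Q$ below, denote partial derivatives.

*Step 1: from pairs to single nodes.* Fix $i$, and let $R$ be either $\mathsf V$ or $\mathsf V\setminus\{k\}$ with $k\sim i$. Choose $u$ at distance at least four from $i$, and put $S=R\setminus\{i,u\}$.

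By the Markov property, $\pi(x^i,x^u\mid x^S)$ is the product of $\pi(x^i\mid x^{R\setminus\{i\}})$ and the conditional density of $X^u$ given its neighbors. The first factor involves only nodes within distance two of $i$. The second involves only nodes at distance at least three, and it does depend on its conditioning variables. The ranks therefore add, and

$$2\ge r(\{i,u\}\mid S)\ge r(i\mid R\setminus\{i\})+1.$$

Taking $R=\mathsf V$ also shows that the bound one for all pairs is impossible.

Rank at most one makes the mixed derivatives proportional as functions of $x^i$. Hence, for $L=\ell$, and for $L=\ell^{(k)}$ with $k\sim i$,

$$L_{ij}L_{iim}=L_{im}L_{iij}\qquad(j,m\in R\setminus\{i\}).\tag{11}$$

These identities are invariant under coordinatewise changes of variables.

*Step 2: exponential form.* Work on an open box where $\ell_{ij}\ne0$ for all edges. By (11), $\eta_i=\partial_i\log|\ell_{ij}|$ is the same for all neighbors $j$ of $i$, and $\ell_{iim}=\eta_i\ell_{im}$ for every $m\ne i$. Equality of mixed partial derivatives gives

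$$\ell_{ij}\,\partial_m\eta_i=\ell_{im}\,\partial_j\eta_i\quad(j,m\neq i),\qquad\partial_j\eta_i=\partial_i\eta_j\quad(i\sim j).$$

Call $i$ *flat* if $\eta_i$ depends only on $x^i$. By the first identity, it suffices that $\partial_j\eta_i\equiv0$ for one neighbor $j$. By the second, every neighbor of a flat node is flat.

Since $\mathsf H$ is connected and not complete, some node $i$ has nonadjacent neighbors $j$ and $m$. Then $\eta_i=\partial_i\log|\ell_{im}|$ does not depend on $x^j$. Thus all nodes are flat.

It follows that $\ell_{ii}-\eta_i\ell_i$ depends only on $x^i$. The difference of any two $x^i$-sections of $\ell$ therefore solves $h''=\eta_ih'$. Let $a_i$ be one section, and let $t_i$ be a nonconstant difference of sections. Both are analytic on the whole range of $X^i$, and $t_i'\ne0$ on the box. On the box, $\ell-\sum_ia_i$ is affine in each $t_i$ separately. By analytic continuation,

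$$\ell(x)=\sum_ia_i(x^i)+Q\{t_1(x^1),\ldots,t_p(x^p)\}\tag{12}$$

everywhere, where the polynomial $Q$ is affine in each variable. Moreover, $Q_{ij}\not\equiv0$ exactly when $i\sim j$.

*Step 3: integrating out one node.* Use the $t_i$ as coordinates on the box, and put $\psi_k(w)=\log\int\exp\{a_k(x)+wt_k(x)\}\,dx$. Then

$$\ell^{(k)}=\sum_{i\ne k}a_i+Q|_{t_k=0}+\psi_k(Q_k).$$

The polynomial $Q_k$ is nonconstant and harmonic, so it maps the box onto an open interval. There $\psi_k$ is finite and analytic, with $\psi_k''>0$.

We use the following rule. Suppose $v\sim h$, and that for some $w\notin\{v,h\}$ the derivative $\ell^{(h)}_{vw}$ is not identically zero and does not depend on $t_v$. By (11), $\ell^{(h)}_{vvm}\equiv0$ for every $m\notin\{v,h\}$. Expanding this and dividing by $Q_{hv}$ gives

$$\psi_h'''(Q_h)\,Q_{hv}Q_{hm}+2\psi_h''(Q_h)\,Q_{hvm}=0.\tag{13}$$

Let $k$ be a non-leaf node, and let $k,j,l,n$ be a shortest path to a node at distance three. We apply the rule three times.

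1. Take $(h,v,w)=(j,l,n)$. Since $n\not\sim j$, we have $\ell^{(j)}_{ln}=Q_{ln}$, so the rule applies. With $m=k$ and $Q_{lk}\equiv0$, equation (13) gives $\psi_j'''\equiv0$.
2. Take $(h,v,w)=(j,k,l)$. Now $\ell^{(j)}_{kl}=\psi_j''Q_{jk}Q_{jl}$ with $\psi_j''$ constant. This is nonzero and does not depend on $t_k$. Equation (13) gives $Q_{jkm}\equiv0$ for every $m\notin\{j,k\}$.
3. Take $(h,v,w)=(k,j,l)$, for which $\ell^{(k)}_{jl}=Q_{jl}$. Let $m\ne j$ be another neighbor of $k$. Since $Q_{kjm}\equiv0$, equation (13) gives $\psi_k'''\equiv0$.

*Step 4: Gaussianity.* For every non-leaf $k$, the function $\psi_k$ is quadratic on an interval. By uniqueness of Laplace transforms, the image of the measure $e^{a_k(x)}dx$ under $t_k$ is a multiple of a nondegenerate Gaussian distribution.

The function $t_k$ has no critical point. Otherwise an interval with mass of order $\delta$ would map into an interval of length $O(\delta^2)$, contradicting boundedness of the Gaussian density. So $t_k$ is an analytic diffeomorphism onto $\mathbb R$, and we may take it to be increasing.

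By (12), given the leaves, the transformed non-leaf variables have density proportional to $\exp\{Q(t)+\sum_kq_k(t_k)\}$ on a full Euclidean space, where each $q_k$ is quadratic. The variables in a monomial of $Q$ are pairwise adjacent, so a monomial of degree at least three contains no leaf.

Suppose $\deg Q\ge3$. The leading homogeneous part of $Q$ is affine in each variable. On the vectors of signs it has mean zero and is not identically zero. It is therefore positive on an open cone, which makes the density nonintegrable. Hence $\deg Q\le2$, and the conditional distribution is Gaussian.

Conversely, suppose $X$ has a Gaussian copula. The transformations are analytic by Assumption 2. The conditional law of the transformed pair given $X^S$ is determined by its two conditional means, and these form a sufficient predictor. ∎
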